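\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wmin}{w_{\min}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof of Distributed Gradient Tracking for
Smooth Convex Optimization Using One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Han: distributed gradient tracking
converges at the rate $O(1/K)$ on smooth convex objective functions
whenever a certain linear matrix inequality is feasible. The original
proof establishes two estimates, a supply rate and an integral quadratic
constraint, and joins them through dissipativity theory. We obtain both
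by evaluating one paraboloid per agent. The proof uses only the tangent
bounds of a smooth convex function, covers every doubly stochastic matrix
and every dimension, and gives the same constant. Separately, we remove
the numerical part of Han's analysis for symmetric matrices by solving the
matrix inequality in closed form.
\end{abstract}

\section{Introduction}

Gradient tracking~\cite{qu,nedic} lets a network of agents minimize the
average of their objective functions with a constant step size. For smooth
convex functions, Qu and Li~\cite{qu} proved an $O(1/K)$ rate under a
small explicit step size. Han~\cite[Th.~6]{han} proved the same rate
whenever a linear matrix inequality (LMI) is feasible, and found
numerically that this admits far larger steps. His argument builds on the
use of integral quadratic constraints (IQCs)~\cite{lessard,sundararajan}
and dissipativity theory~\cite{hu} in the analysis of algorithms.

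Later work has gone in several directions, including operator
splitting~\cite{xu}, Lyapunov analysis over time-varying
networks~\cite{alghunaim}, and LMI tests for contraction~\cite{karakai}.
Tian, Chai, and Xu~\cite{tian} found the optimal worst-case linear rate of
gradient tracking for strongly convex functions on undirected networks.
These papers work under other hypotheses, and the only proof of Han's
theorem that we know of is the original one.

\paragraph*{Contribution}
We prove Han's theorem (Theorem~\ref{thm:main}) from one inequality
(Lemma~\ref{lem:q}). The inequality places each local function, once its
tangent at the optimum is subtracted, between zero and a paraboloid. The
LMI then says that a quadratic form decreases at each step by at least a
nonnegative combination of values of these paraboloids, and the theorem
follows by summation. The whole proof is in Section~\ref{sec:analysis}.
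Section~\ref{sec:discussions}, on which the proof does not depend, gives
explicit solutions of the LMI and the exact range of step sizes for
symmetric matrices.

\section{Problem Description}

\subsection{Notation}

We store one vector $x_i\in\R^d$ per agent as the rows of a matrix
$x\in\R^{n\times d}$, and use superscripts for time. Inner products and
norms are Euclidean (Frobenius for matrices), except for the spectral norm
$\norm{\cdot}_2$. With $\one\in\R^n$ the all-ones vector, put
$J=\one\one^T/n$ and $J_\perp=I-J$. Expanding both sides shows that
\begin{equation}\label{eq:pairs}
\begin{aligned}
\textstyle\sum_{i,j}\ip{u_i}{x_j}&=n\ip{Ju}{x},\\
\textstyle\sum_{i,j}\norm{x_j-x_i}^2&=2n\norm{J_\perp x}^2.
\end{aligned}
\end{equation}

\subsection{Problem description}

The agents seek to minimize $f_0=\frac1n\sum_{i=1}^n f_i$ over $\R^d$.

\begin{assumption}\label{asu}
Each $f_i$ is convex and $\beta$-smooth, meaning that $\nabla f_i$ is
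$\beta$-Lipschitz, where $\beta>0$. The function $f_0$ attains its minimum
$f_0^\star$ at some point $x_0^\star$.
\end{assumption}

Let $g(x)$ have rows $\nabla f_i(x_i)$, and let $W\in\R^{n\times n}$
satisfy $W\one=\one$ and $\one^TW=\one^T$. Gradient tracking with step
size $\eta>0$ starts from any $x^0$, sets $s^0=g(x^0)$, and iterates
\begin{equation}\label{eq:gt}
\begin{aligned}
x^{k+1}&=Wx^k-\eta s^k,\\
s^{k+1}&=Ws^k+g(x^{k+1})-g(x^k).
\end{aligned}
\end{equation}
We wish to bound the error at the running averages
$\hat x_i^K=\frac1{K+1}\sum_{k=0}^Kx_i^k$.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Basic properties of convex functions}

A convex $\beta$-smooth function $h$ obeys the tangent bounds
\begin{equation}\label{eq:tangent}
0\le h(y)-h(v)-\ip{\nabla h(v)}{y-v}\le\tfrac\beta2\norm{y-v}^2.
\end{equation}
Indeed, the middle term is the integral over $t\in[0,1]$ of
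$\ip{\nabla h(v+t(y-v))-\nabla h(v)}{y-v}$, which lies between $0$ and
$\beta t\norm{y-v}^2$.

\begin{lem}\label{lem:q}
Let $h$ be convex and $\beta$-smooth with $h(0)=0$ and $\nabla h(0)=0$.
Fix $v$ and let $p=\nabla h(v)$. Then for all $y$,
\[
0\le h(y)\le q(y):=\ip py+\tfrac\beta2\norm{y-v}^2
-\tfrac1{2\beta}\norm p^2.
\]
\end{lem}

\begin{IEEEproof}
At the origin, \eqref{eq:tangent} reads
$0\le h(y)\le\frac\beta2\norm y^2$. Now use \eqref{eq:tangent} at $v$ and
add the two inequalities
\begin{gather*}
h(y)\le h(v)+\ip p{y-v}+\tfrac\beta2\norm{y-v}^2,\\
h(v)+\ip p{p/\beta-v}\le h(p/\beta)\le\tfrac1{2\beta}\norm p^2.
\end{gather*}
\end{IEEEproof}

\subsection{The linear matrix inequality}

Put $C=[\,I\ \ 0\,]$ and\footnote{In \cite[eq.~(9)]{han} the upper right
block of $A$ is printed as $+\eta I$. This is a misprint: the state chosen
there gives $-\eta I$, and the theorem is false with the other sign
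(Section~\ref{sec:sign}).}
\[
A=\begin{bmatrix}W&-\eta I\\0&W\end{bmatrix},\qquad
B=\begin{bmatrix}-\eta I\\W-I\end{bmatrix}.
\]
Han's LMI asks for $P\succeq0$ and $\lambda\ge0$ such that
\begin{multline*}
\begin{bmatrix}A^TPA-P&A^TPB\\ *&B^TPB\end{bmatrix}
+\lambda\begin{bmatrix}0&\beta C^T\\ *&-2I\end{bmatrix}\\
+\frac1n\begin{bmatrix}\beta C^TJ_\perp C&C^TJ/2\\ *&0\end{bmatrix}
\end{multline*}
is negative semidefinite on the subspace of vectors $(x,z,u)\in\R^{3n}$
with $\one^Tz=0$. Write $\xi=(x,z)$, stacked vertically, and
$V(\xi)=\ip\xi{P\xi}$. Then the LMI says that, whenever $\one^Tz=0$,
\begin{equation}\label{eq:lmi}
\begin{aligned}
V(\xi)-V(A\xi+Bu)\ge{}&\tfrac1n\ip{Ju}x+\tfrac\beta n\norm{J_\perp x}^2\\
&+2\lambda\bigl(\beta\ip ux-\norm u^2\bigr).
\end{aligned}
\end{equation}
Summing over columns, the same holds for $x,z,u\in\R^{n\times d}$.

\subsection{Proof of convergence}

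\begin{thm}[Han]\label{thm:main}
Let Assumption~\ref{asu} hold, and let $P\succeq0$ and $\lambda\ge0$
satisfy the LMI. Then for every $K\ge0$ the iterates \eqref{eq:gt} satisfy
\[
\frac1n\sum_{j=1}^n\bigl[f_0(\hat x_j^K)-f_0^\star\bigr]\le\frac{V_0}{K+1},
\]
where $V_0=V(x^0-x^\star,\,g(x^\star))$ and every row of $x^\star$ is
$x_0^\star$.
\end{thm}

\begin{IEEEproof}
Let
\[
h_i(y)=f_i(x_0^\star+y)-f_i(x_0^\star)-\ip{\nabla f_i(x_0^\star)}y.
\]
Since $\nabla f_0(x_0^\star)=0$, the $h_i$ average to
$f_0(x_0^\star+y)-f_0^\star$. Set $u^k=g(x^k)-g(x^\star)$,
$z^k=s^k-u^k$, and $\xi^k=(x^k-x^\star,z^k)$. Then \eqref{eq:gt} reads
$\xi^{k+1}=A\xi^k+Bu^k$, and $\one^Tz^k=\one^Tz^0=\one^Tg(x^\star)=0$.
So \eqref{eq:lmi} applies at every step.

Fix $k$, write $x=x^k-x^\star$ and $u=u^k$, and let $q_i$ be the
paraboloid of Lemma~\ref{lem:q} for $h=h_i$, $v=x_i$, and $p=u_i$. By
\eqref{eq:pairs} and direct substitution,
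\begin{align*}
\tfrac1n\textstyle\sum_{i,j}q_i(x_j)
&=\ip{Ju}x+\beta\norm{J_\perp x}^2-\tfrac1{2\beta}\norm u^2,\\
\beta\textstyle\sum_iq_i(x_i-u_i/\beta)&=\beta\ip ux-\norm u^2.
\end{align*}
Hence \eqref{eq:lmi} and $q_i\ge h_i\ge0$ give
\begin{align}
V(\xi^k)-V(\xi^{k+1})
&\ge\frac1{n^2}\sum_{i,j}q_i(x_j)
+2\lambda\beta\sum_iq_i\Bigl(x_i-\frac{u_i}\beta\Bigr)\nonumber\\
&\ge\frac1{n^2}\sum_{i,j}h_i(x_j)\nonumber\\
&=\frac1n\sum_j\bigl[f_0(x_j^k)-f_0^\star\bigr].\label{eq:step}
\end{align}
Average over $k=0,\dots,K$, and use $V\ge0$ on the left and the convexity
of $f_0$ on the right.
\end{IEEEproof}

\section{Discussions}\label{sec:discussions}

\subsection{Comparison with the previous proof}

The proof in \cite{han} treats the two lines on the right of
\eqref{eq:lmi} by different means. For the first it derives an inexact
descent inequality and converts it to a matrix supply rate (Lemma~4 and
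Proposition~5 there). For the second it imports co-coercivity of the
gradient and converts it to an IQC. The two are combined in a general
dissipativity bound (Proposition~3 there), and $d>1$ is reached through
Kronecker products.

Here both lines come from the same functions $q_i$, evaluated at the
agents' iterates and at their own minimizers. Thus Lemma~\ref{lem:q}
replaces both estimates, and the only fact about smooth convex functions
that enters is \eqref{eq:tangent}. The original argument is already
elementary, so the gain is in length and prerequisites. Nothing is lost:
$V_0$ is Han's constant, and the proof still works if
$\norm u^2/(2\beta n)$ is subtracted from the right side of
\eqref{eq:lmi}.

The LMI, the choice of state, and the averaging over pairs of agents are
Han's. The final summation is the usual one, as in \cite{han,hu}.
Lemma~\ref{lem:q} is not new as a fact about convex functions. Its proof
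is a variant of the textbook proof of
co-coercivity~\cite[Th.~2.1.5]{nesterov}, and such paraboloids underlie
Drori's interpolation construction~\cite{drori}. Our observation is that
this one bound accounts for the entire right side of \eqref{eq:lmi}.

\subsection{Comparison with previous step-size bounds}

To apply the theorem, Han solves the LMI numerically and bisects on
$\eta$. For symmetric $W$ this step can be done exactly.

\begin{prop}\label{prop:closed}
Suppose $\sigma:=\norm{W-J}_2<1$.
\begin{enumerate}
\item[(a)] The LMI is feasible if $\eta\beta<(1-\sigma)^2/2$.
\item[(b)] Let $W$ be symmetric with least eigenvalue $\wmin$. The LMI is
feasible if and only if $\eta\beta<(1+\wmin)^2/2$. If
$\eta\beta>(1+\wmin)^2/2$, the running averages are unbounded for some
quadratic problem.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Take $d=1$ and $\one^Tz=0$. A superscript $+$ denotes the value at
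$A\xi+Bu$, and $\Delta\phi=\phi^+-\phi$. Write $x_\perp=J_\perp x$ and
$u_\perp=J_\perp u$. Since $W-I$ is invertible on $\one^\perp$, the
equation $(W-I)a=J_\perp z$ defines $a\in\one^\perp$ linearly in $\xi$.
The dynamics become $Jx^+=Jx-\eta Ju$ and
\begin{equation}\label{eq:cascade}
a^+=Wa+u_\perp,\qquad x_\perp^+=Wx_\perp-\eta(a^+-a).
\end{equation}
The form $E_0=\norm{Jx}^2/(2\eta)$ satisfies
\begin{equation}\label{eq:E0}
\Delta E_0+\ip{Ju}x=\tfrac\eta2\norm{Ju}^2.
\end{equation}

Put $\delta=1-\sigma$ and $\kappa=2\eta/\delta^2$. If $p\in\one^\perp$ and
$p^+=Wp+r$, then $\norm{p^+}^2\le\sigma\norm p^2+\norm r^2/\delta$, that
is,
\[
\Delta\norm p^2/\delta+\norm p^2\le\norm r^2/\delta^2.
\]
Apply this to both equations in \eqref{eq:cascade}, and use
$\norm{a^+-a}^2\le2\Delta\norm a^2+4\norm a^2$. The nonnegative form
$Q=\norm{x_\perp}^2/\delta+(\eta/\delta)^2(4/\delta-2)\norm a^2$ then
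satisfies
\begin{equation}\label{eq:Q}
\Delta Q+\norm{x_\perp}^2\le\kappa^2\norm{u_\perp}^2.
\end{equation}
It now suffices to find a quadratic form $E\ge0$ and $\gamma<1/\beta$ with
\begin{equation}\label{eq:E}
\Delta E+\ip ux\le\gamma\norm u^2.
\end{equation}
Indeed, adding multiples of \eqref{eq:E0}--\eqref{eq:E} gives
\eqref{eq:lmi} with
\[
V=\frac{E_0+\beta Q}n+2\lambda\beta E,\qquad
\lambda=\frac{\eta/2+\beta\kappa^2}{2n(1-\beta\gamma)}.
\]

For (a), take $E=E_0+Q/(2\kappa)$ and $\gamma=\kappa$. Then \eqref{eq:E}
follows from \eqref{eq:E0}, \eqref{eq:Q}, $\eta/2\le\kappa$, and
$\ip{u_\perp}{x_\perp}\le\frac\kappa2\norm{u_\perp}^2
+\frac1{2\kappa}\norm{x_\perp}^2$.

For (b), choose an orthonormal basis of $\one^\perp$ consisting of
eigenvectors of $W$. Let $x,a,u$ now denote the coordinates along one of
them, with eigenvalue $w\in(-1,1)$. Set
\[
b=a+\frac{(1+w)x}\eta,\qquad
e=\frac{\eta\,[(2-w)a^2+b^2]}{2(1+w)}\ge0,
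\]
and write $c=a^+$ and $t=b-c$. By \eqref{eq:cascade}, $u=c-wa$ and
$b^+=a+wt$. Using $(1+w)(c-a)=2u-(1-w)(c+a)$ in the last step, we find
\begin{align*}
&\tfrac{2(1+w)}\eta(\Delta e+ux)\\
&=(2-w)(c^2-a^2)+(a+wt)^2-(c+t)^2+2u(b-a)\\
&=(c-a)\bigl[2u+(1-w)(c+a)\bigr]-(1-w^2)t^2\\
&=\frac{4u^2-(1-w)^2(c+a)^2}{1+w}-(1-w^2)t^2.
\end{align*}
Thus $\Delta e+ux\le2\eta u^2/(1+w)^2$. Summing over the basis and adding
\eqref{eq:E0} proves \eqref{eq:E} with $E=E_0+\sum e$ and
$\gamma=2\eta/(1+\wmin)^2$.

For the converse, let $w=\wmin$ and $\eta\beta\ge(1+w)^2/2$. Take
$f_i(y)=\beta y^2/2$, and let $x^0$ be an eigenvector for $w$. Eliminating
$s$ from \eqref{eq:gt} gives $x^1=(w-\eta\beta)x^0$ and a two-step
recurrence with characteristic polynomial
$\chi(r)=(r-w)^2+\eta\beta(r-1)$. As $\chi(-1)\le0$, there is a root
$r\le-1<w$. The other root is $r'=2w-\eta\beta-r$, so
\[
x^{k+1}-r'x^k=r^k(r-w)x^0.
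\]
Hence $x^k\not\to0$, whereas a feasible LMI would make the errors in
\eqref{eq:step} summable. If $\eta\beta>(1+w)^2/2$, then $r<-1$. In that
case $x^k$ is not $O(k)$, so its running averages are unbounded.
\end{IEEEproof}

Part (a) improves the step size $(1-\sigma)^2/(160\beta)$ of~\cite{qu} by
a factor approaching $80$. For Han's example with $\beta=1$ and
eigenvalues $1$ and $1/2$, part (b) gives $9/8$, in agreement with his
computed value $1.13$. For $n=1$ it gives the classical $2/\beta$. The
decomposition along eigenvectors and the polynomial $\chi$ appear in the
strongly convex analysis of~\cite{tian}, whose stability conditions for
quadratics contain the same threshold. Part (b) shows that this threshold
also governs Han's LMI, and hence the $O(1/K)$ rate without strong
convexity.

\subsection{The sign in the state matrix}\label{sec:sign}

Take $n=2$ and $W=J$, and build the LMI with $+\eta I$ in $A$. The
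dynamics along $\one$ are unchanged. Along $\one^\perp$, the coordinates
$a=-z$ and $b=z-x/\eta$ obey $a^+=u$ and $b^+=a$, with $x=-\eta(a+b)$. The
nonnegative forms $e=\eta(5a^2+4ab+4b^2)/8$ and $Q=\eta^2(4a^2+2b^2)$
satisfy
\[
\Delta e+ux=\tfrac{9\eta}8u^2-\tfrac\eta2\bigl(u+\tfrac a2+b\bigr)^2,
\quad \Delta Q+x^2\le4\eta^2u^2.
\]
The construction after \eqref{eq:E} therefore makes this LMI feasible for
all $\eta\beta<8/9$. But by Proposition~\ref{prop:closed}(b), the running
averages of \eqref{eq:gt} can be unbounded as soon as $\eta\beta>1/2$. So
the sign correction is necessary.

\section{Conclusions}

Han's convergence theorem follows, with its original constant and in every
dimension, from one paraboloid bound and a telescoping sum. For symmetric
$W$ its hypothesis can be checked without a solver: it holds precisely
when $\eta<(1+\wmin)^2/(2\beta)$. For nonsymmetric $W$ the theorem applies
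unchanged, but our explicit step size is only a sufficient condition for
feasibility.

\end{document}
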